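\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\fGW}{fGW}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\var}{var}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\title{The Memorization Threshold for $k$-Nearest Neighbors\\ in Gromov--Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-nearest neighbors ($k$-NN) classifier with the Gromov--Wasserstein (GW) distance is consistent for every fixed distribution on graphs. We determine how much training data this guarantee requires when the graphs are large. For $n$ training graphs on $m\to\infty$ nodes, drawn from an arbitrary exchangeable model, we prove that GW-$k$-NN is universally consistent if and only if $\log_2(n/k)\ge(1-o(1))\binom m2$. On the exponential scale, the training set must therefore be as large as the set of all graphs. More precisely, every graphon other than $1/2$ that is bounded away from $0$ and $1$ forms one class of a problem with zero Bayes risk in which every choice of $k$ fails up to the exponential sample size at which copies of the test graph appear. For growing samples from compact metric measure spaces, no amount of training data gives universal consistency. Finally, we show that the GW distances between graphs do contain the necessary information: a $k$-NN rule that compares distances to a few landmark graphs is universally consistent at any relative growth of $n$ and $m$.
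\end{abstract}

\section{Introduction}
The $k$-nearest neighbors ($k$-NN) classifier needs only a distance on the data, and the Gromov--Wasserstein (GW) distance of M\'emoli \cite{memoli} supplies one for graphs whose nodes have no given correspondence. Distances of this type are used in graph classification \cite{vayer}. Hohmeier, Fraiman and Moosm\"uller \cite{HFM} combined them with $k$-NN and gave a universal consistency theorem for finite metric measure spaces with uniform measure, which they interpret as evidence that the method suits network data. They ask how far such consistency results extend.

In that theorem the data distribution is fixed while the sample size grows. There are only countably many unweighted graphs, so the training set eventually contains many copies of the test graph. One would like to know whether the classifier works before this happens. To ask this question, we let the graphs grow together with the training set.

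A small example shows the difficulty. Two large independent Erd\H{o}s--R\'enyi graphs of density $0.3$ disagree on about $42\%$ of their pairs of nodes, however they are aligned. A graph of density $0.3$ and a graph of density $0.1$ disagree on only $34\%$. The neighbors of the denser graph thus have the wrong label. More data eventually removes this bias. We show that, in general, it does so only at the point of memorization.

\subsection{Notation and Definitions}
We write $n$ for the number of training objects, $m$ for the number of nodes, and $M=\binom m2$. Logarithms are to base $2$, and ``w.h.p.'' means with probability tending to one. We fix $p\in[1,\infty)$.

\begin{Def}[Gromov--Wasserstein, Uniform Case]
For symmetric $m\times m$ matrices $K$ and $K'$,
\[
\GW_p(K,K')^p=\frac1{m^2}\min_{P}\sum_{i,j,i',j'}|K_{ii'}-K'_{jj'}|^pP_{ij}P_{i'j'},
\]
where $P$ ranges over the doubly stochastic matrices.
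\end{Def}

A graph is represented either by its adjacency matrix or by its matrix of shortest-path distances, with distance $m$ between different components. Both choices appear in \cite{HFM}. Unless stated otherwise, our results hold for both. We put
\[
\rho(G,H)=\tfrac{m^2}{2}\GW_p(G,H)^p,
\]
which orders neighbors in the same way as $\GW_p$. For adjacency matrices this quantity does not depend on $p$, and we denote it by $\rho_0$. The \emph{edit distance} is $\ed(G,H)=\min_\sigma|\sigma G\triangle H|$, where graphs are viewed as edge sets and $\sigma$ ranges over permutations of the nodes.

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The random graph $\G(m,W)$ has independent uniform latent positions $x_1,\dots,x_m$, and joins $i$ to $j$ independently with probability $W(x_i,x_j)$. We denote its law by $\Prob_W$, and its law given the positions by $\Prob_W(\cdot\mid x)$. Let
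\[
h(s,t)=-s\log t-(1-s)\log(1-t),\qquad h(s)=h(s,s),\qquad \Ent(W)=\int h(W).
\]
We have $\Ent(W)\le1$, with equality only for $W\equiv1/2$.

\begin{Def}
A \emph{graph model} is the law of a pair $(W,Y)$, where $W$ is a random graphon and $Y\in\{0,1\}$. An observation of size $m$ is a pair $(G,Y)$, where $G\sim\G(m,W)$ given $(W,Y)$.
\end{Def}

By the Aldous--Hoover theorem, this allows each class to be an arbitrary infinite exchangeable random graph, observed on $m$ nodes \cite{DJ}. We use the following standard facts \cite{janson,lovasz,sturm}. Let $\delta_2(W,U)$ be the infimum of the $L^2$ distance between $W$ and $U$ over couplings of their latent spaces. The classes $[W]$ of graphons at distance zero form a complete separable metric space under $\delta_2$. The law of $\G(\infty,W)$ depends only on $[W]$, and this infinite graph determines $[W]$ almost surely. Consequently, by martingale convergence,
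\[
\eta_m:=\Prob(Y=1\mid G)\longrightarrow\eta:=\Prob(Y=1\mid[W])\quad\text{in }L^1,
\]
and the Bayes risk at size $m$ tends to $L^*=\Ex\min(\eta,1-\eta)$.

Given $n$ independent observations $(G_i,Y_i)$ and a test graph $G$, let $\hat\eta$ be the average label of the $k$ training graphs nearest to $G$. Distance ties are broken by independent uniform variables $\xi_i\in[0,1]$, smaller values first. The classifier predicts $1$ when $\hat\eta\ge1/2$. Its risk $L_n$ satisfies the usual bound $0\le\Ex L_n-L^*\le2\Ex|\hat\eta-\eta|$.

\begin{Def}
Sequences $m=m_n$ and $k=k_n$ are \emph{admissible} if $m\to\infty$, $k\to\infty$ and $k/n\to0$. A classifier is \emph{universally consistent} along these sequences if $\Ex L_n\to L^*$ for every graph model, when the training and test graphs have $m_n$ nodes.
\end{Def}

The model does not change with $n$. Larger graphs only carry more information about the label.

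\subsection{Main Results}
Our main theorem gives the exact condition for universal consistency.

\begin{Thm}\label{thm:main}
GW-$k_n$-NN is universally consistent along admissible sequences $(m_n)$, $(k_n)$ if and only if
\[
\liminf_{n\to\infty}\frac{\log(n/k_n)}{\binom{m_n}{2}}\ge1.
\]
\end{Thm}

Equivalently, the graphs may have at most $(1+o(1))\sqrt{2\log(n/k)}$ nodes. Necessity follows from a more precise result, which locates a threshold for an individual graphon and covers all values of $k$ at once.

\begin{Thm}\label{thm:entropy}
Let $W$ be a graphon with $0<\|W-\frac12\|_\infty<\frac12$, and let $0<t<\frac12$. There is a graph model with $L^*=0$, in which class $0$ has probability $t$ and graphon $W$, and class $1$ is a countable mixture of stochastic block models, with the following properties.
\begin{enumerate}
\item Fix $\gamma>0$ and let $n,m\to\infty$ in any manner. Then w.h.p.\ a test graph of class $0$ is misclassified by GW-$k$-NN simultaneously for all $1\le k\le n$ with $\log(n/k)\le(\Ent(W)-\gamma)M$.
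\item Along admissible sequences with $\liminf\log(n/k)/M>\Ent(W)$, w.h.p.\ all $k$ neighbors are isomorphic to the test graph, and $\Ex L_n\to0$.
\end{enumerate}
\end{Thm}

In particular, if $n\le2^{(\Ent(W)-\gamma)M}$, then no method of selecting $k$, including cross validation, has asymptotic risk below $t$.

For real-valued distances there is no threshold at all. An \emph{$m$-sample} of a metric measure space (mm--space) is the distance matrix of $m$ independent points drawn from its measure.

\begin{Thm}\label{thm:mm}
Let $(m_n)$, $(k_n)$ be any admissible sequences, and let $0<\eps<1$. There is a labeled countable mixture of compact nonatomic mm--spaces such that the Bayes risk for $m$-samples tends to $0$, while GW-$k_n$-NN on $m_n$-samples has $\limsup\Ex L_n\ge1-\eps$.
\end{Thm}

These samples lie almost surely in the space of finite uniform mm--spaces studied in \cite{HFM}, and $m_n$ may grow arbitrarily slowly. When node features are constant, the fused distance $\fGW_{\alpha,1,2}$ of \cite{HFM} equals $\sqrt\alpha\,\GW_1$. Our negative results therefore apply to it for every $\alpha\in(0,1)$.

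For graphs, the failure can be repaired using the same distances. Let $J=J_n\le n/2$ tend to infinity, however slowly. Set aside the training graphs $G_1,\dots,G_J$ as landmarks, and draw $\zeta$ uniformly from $[0,1]$. For $0\le\ell\le J$, define the code
\[
c_\ell(G)=\Big(\big\lfloor2^\ell\big(\rho_0(G,G_j)/M+\zeta\big)\big\rfloor\Big)_{1\le j\le\ell}.
\]
The \emph{landmark $k$-NN classifier} is $k$-NN on the remaining training graphs, with dissimilarity $2^{-\ell}$ between $G$ and $H$, where $\ell\le J$ is the largest index such that $c_\ell(G)=c_\ell(H)$.

\begin{Thm}\label{thm:landmark}
The landmark $k_n$-NN classifier is universally consistent along all admissible sequences.
\end{Thm}

This classifier evaluates $J_n$ GW distances for each test graph, instead of $n$.

\subsection{Related Work}
Universal consistency of $k$-NN in Euclidean space is due to Stone \cite{stone}. In metric spaces it is governed by differentiation of measures \cite{CG,CD}, and Pestov \cite{pestov} completed its characterization for complete separable spaces. Ponnoprat \cite{ponnoprat} studied Wasserstein spaces, and \cite{HFM} treats GW spaces. These results concern a fixed distribution. To our knowledge, no consistency threshold for GW-$k$-NN in terms of graph size and sample size was known. Our proofs do not use the theorems of \cite{HFM}.

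Hall, Marron and Neeman \cite{HMN} observed that, with high dimension and small samples, nearest neighbors favor the class of lower variance. The example above is a graph version of their observation. At exponential sample sizes, a training set acts as a random codebook for lossy compression. The probability of a ball around a random word is studied in \cite{YK,DK}, and the tendency of the best match to move toward the optimal reproduction law is the ``natural type selection'' of Zamir and Rose \cite{ZR}. Section~\ref{sec:lower} builds on these ideas and on reverse water-filling from rate--distortion theory \cite{CT}. Here we must also handle fractional alignments, and latent positions that may be very atypical among $2^{\Theta(m^2)}$ samples. The identification of $\Ent(W)$ with the entropy per pair of $\G(m,W)$ goes back to Aldous; see \cite{janson}.

For comparisons between edit distances and their optimal transport relaxations, see \cite{pikhurko,BGG}. Our rounding lemma uses the method of Arora, Frieze and Kaplan \cite{AFK}. Representing an object by its distances to other objects is a familiar device \cite{PD}, which has been used to correct $k$-NN in high dimension \cite{PMG}. For $k$-NN in a fixed ultrametric space, see \cite{KP}.

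\subsection{Outline}
Section~\ref{sec:tools} compares the GW and edit distances. Section~\ref{sec:lower} proves the first part of Theorem~\ref{thm:entropy}. Section~\ref{sec:upper} proves the second part and Theorem~\ref{thm:main}. Theorems~\ref{thm:mm} and~\ref{thm:landmark} are proved in Sections~\ref{sec:mm} and~\ref{sec:landmark}.

\section{Gromov--Wasserstein Distance and Edit Distance}\label{sec:tools}
In this section, we show that fractional alignments gain only $o(m^2)$ over permutations, and we compute the typical distance between two random graphs. We identify permutations with their matrices and write $\|P\|_1=\sum_{i,j}|P_{ij}|$.

\begin{Lem}\label{lem:round}
Let $Q(P)=\sum c_{iji'j'}P_{ij}P_{i'j'}$, with all coefficients in $[0,1]$. For every doubly stochastic $P$ there is a permutation $\sigma$ with $Q(\sigma)\le Q(P)+O(m^{3/2}\log m)$. The implied constant is absolute.
\end{Lem}

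\begin{proof}
Let $N\in[m,2m)$ be a power of two. Draw $N$ independent permutations from a Birkhoff--von Neumann decomposition of $P$. Their average $\bar P$ satisfies $\Ex Q(\bar P)\le Q(P)+m^2/N$.

Suppose we have an average of $N'\ge2$ partial matchings. Group them in pairs. The union of a pair $\sigma,\tau$ is a bipartite multigraph made of paths and cycles. Delete $O(\sqrt m)$ of its edges so that every component has at most $\sqrt m$ edges. These deletions do not increase $Q$, and they lower the total mass of the average by $O(\sqrt m)$. On each component $\kappa$, keep either $\sigma_\kappa$ or $\tau_\kappa$, according to an independent fair coin. We obtain $N'/2$ partial matchings. The coins change the average by $\sum_\kappa\pm(\sigma_\kappa-\tau_\kappa)/N'$, so they raise the expectation of $Q$ by at most
\[
\sum_\kappa(|\kappa|/N')^2\le m^{3/2},
\]
and they preserve the expected mass.

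After $\log N$ rounds, one partial matching remains. Its expected cost is at most $Q(P)+O(m^{3/2}\log m)$, and its expected number of unmatched rows is $O(\sqrt m\log m)$. Completing it to a permutation costs at most $2m$ for each unmatched row.
\end{proof}

\begin{Lem}\label{lem:compare}
Uniformly over graphs on $m$ nodes,
\[
\ed-o(m^2)\le\rho_0\le\ed\qquad\text{and}\qquad\rho_0\le\rho.
\]
If both graphs have diameter at most $2$, then $\rho\le\ed$. Each of $\rho$ and $\rho_0$ vanishes exactly on isomorphic pairs.
\end{Lem}

\begin{proof}
The first bounds follow from Lemma~\ref{lem:round} and from using permutations as couplings. Shortest-path distances are integers that equal $1$ exactly on edges, which gives $\rho_0\le\rho$. For diameter at most $2$, each off-diagonal distance is $2$ minus the adjacency entry, which gives $\rho\le\ed$. Finally, if a coupling has cost zero, so does every permutation in its Birkhoff--von Neumann decomposition.
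\end{proof}

\begin{Lem}\label{lem:limit}
Put $\var(W)=\int W(1-W)$. If $G\sim\G(m,W)$ and $H\sim\G(m,U)$ are independent, then $\rho_0(G,H)/M$ and $\ed(G,H)/M$ converge in probability to
\[
\Delta(W,U):=\delta_2(W,U)^2+\var(W)+\var(U)\le\int(W+U-2WU).
\]
\end{Lem}

\begin{proof}
Condition on the latent positions $x,y$, and let $W_x,U_y$ be the matrices of edge probabilities, with zero diagonal. Independent Bernoulli variables with means $s$ and $t$ disagree with probability
\[
s+t-2st=(s-t)^2+s(1-s)+t(1-t).
\]
By Hoeffding's inequality and a union bound, w.h.p.\ all $m!$ quantities $|\sigma G\triangle H|$ are within $o(m^2)$ of their conditional means. Applying Lemma~\ref{lem:round} to the means gives
\[
\ed(G,H)/M=\GW_2(W_x,U_y)^2+\var(W)+\var(U)+o_{\Prob}(1).
\]
Viewed as a step graphon, $W_x$ tends to $W$ in $\delta_2$ in probability. For a step graphon this is the convergence of the block proportions, and the general case follows by approximation in $L^2$. The same holds for $U_y$. Lemma~\ref{lem:compare} gives the claim for $\rho_0$.
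\end{proof}

We record two more tools. First, consider a sum over pairs of nodes whose terms have a fixed square integrable law and are independent for disjoint pairs. Its variance is $O(m^3)$, so it obeys the weak law of large numbers.

Second, let $\mathcal B$ be the countable set of graphons that are constant on the squares of a uniform grid and have rational values in $(0,1)$. These are stochastic block models. For every graphon $U$ there are $V_j\in\mathcal B$ with
\begin{equation}\label{eq:approx}
\|U-V_j\|_{L^1}\to0,\qquad\Ent(V_j)\to\Ent(U),\qquad\int h(U,V_j)\to\Ent(U).
\end{equation}
Indeed, the average $\bar U$ over a fine grid is close to $U$ in $L^1$ and satisfies $\int h(U,\bar U)=\Ent(\bar U)$, and we may move its values slightly. If $V\in\mathcal B$ has $b$ blocks, then for all $H$ and $x$,
\begin{equation}\label{eq:types}
\Prob_V(H)\ge b^{-m}\,\Prob_V(H\mid x).
\end{equation}

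\section{Inconsistency of GW-$k$-NN Below the Entropy}\label{sec:lower}
Throughout this section, $W$ is as in Theorem~\ref{thm:entropy}, and $G\sim\G(m,W)$ has latent positions $x$. For a graphon $U$, define the random ball mass
\[
\mu_U(D)=\Prob_U\{H:\rho(G,H)\le DM\}.
\]
We show that, at each relevant radius, some block model gives exponentially more mass to this ball than $W$ does.

\subsection{The Mass of a Gromov--Wasserstein Ball}
Let $w=\min(W,1-W)$, and let $a\in(0,\frac12)$ and $\theta_*\le\frac12$ be its essential infimum and supremum. For $0<\theta\le\frac12$, define
\[
D(\theta)=\int\min(\theta,w),\qquad
R(\theta)=\int\big[h(w)-h(\min(\theta,w))\big],\qquad
F(\theta)=\int h\big(w,\max(\theta,w)\big).
\]
These functions are continuous. The function $D$ increases strictly on $(0,\theta_*]$ from $0$ to $D_*=\int w<\frac12$. We have $R(0+)=\Ent(W)$ and $R(\theta_*)=0$. The function $F$ is constant on $(0,a]$ and strictly increasing on $[a,\frac12]$. Since $h(s,t)$ is affine in $s$, separating the sets $\{w\ge\theta\}$ and $\{w<\theta\}$ gives
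\begin{equation}\label{eq:dual}
R(\theta)=F(\theta)-h(D(\theta),\theta).
\end{equation}
We also put $\theta*a=\theta(1-a)+(1-\theta)a$. For $0<\theta<\frac12$ we have $\theta*a>\max(\theta,a)$, and hence
\begin{equation}\label{eq:gap}
F(\theta*a)>F(\theta).
\end{equation}

\begin{Lem}\label{lem:own}
Let $0<\theta<\frac12$, $0<D<1$ and $\beta<F(\theta*a)-h(D,\theta)$. Then $\mu_W(D)\le2^{-\beta M}$ w.h.p.
\end{Lem}

\begin{proof}
Let $\nu$ be the law of the graph obtained from $H\sim\Prob_W$ by flipping each pair independently with probability $\theta$. If $|G\triangle H|\le D'M$, this procedure turns $H$ into $G$ with probability at least $2^{-Mh(D',\theta)}$. By Lemma~\ref{lem:compare} and the permutation invariance of $\Prob_W$,
\begin{equation}\label{eq:smooth}
\mu_W(D)\le m!\,\Prob_W\{H:|G\triangle H|\le(D+o(1))M\}\le2^{M(h(D,\theta)+o(1))}\nu(G).
\end{equation}

The law $\nu$ is a mixture of product laws with all edge probabilities in $I=[\theta*a,1-\theta*a]$. Let $Z$ be the pointwise projection of $W$ onto $I$. For each $q\in I$,
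\[
W\frac qZ+(1-W)\frac{1-q}{1-Z}=1+\frac{(W-Z)(q-Z)}{Z(1-Z)}\le1.
\]
Multiplying over pairs and averaging over the mixture, we obtain $\Ex[\nu(G)/\Prob_Z(G\mid x)]\le1$. Thus $\nu(G)\le m\,\Prob_Z(G\mid x)$ w.h.p. By the law of large numbers, $-M^{-1}\log\Prob_Z(G\mid x)$ tends in probability to $\int h(W,Z)=F(\theta*a)$. We substitute this into \eqref{eq:smooth}.
\end{proof}

\begin{Lem}\label{lem:other}
For $0<\theta<\frac12$ and $\eps>0$, there is $V\in\mathcal B$ with $\Ent(V)<\Ent(W)$ such that w.h.p.
\[
\mu_V(D(\theta)+\eps)\ge2^{-(R(\theta)+\eps)M}.
\]
\end{Lem}

\begin{proof}
Let $U$ be the projection of $(W-\theta)/(1-2\theta)$ onto $[0,1]$. It is strictly farther from $\frac12$ than $W$ wherever $W\ne\frac12$, so $\Ent(U)<\Ent(W)$. By \eqref{eq:approx}, choose $V\in\mathcal B$ with $\Ent(V)<\Ent(W)$ and $\int h(U,V)<\Ent(U)+\eps/4$.

Flipping a Bernoulli($U$) variable with probability $\min(\theta,w)$ gives a Bernoulli($W$) variable. The mutual information of these two variables is $h(w)-h(\min(\theta,w))$. We may therefore generate $G$ by drawing $H\sim\Prob_U(\cdot\mid x)$ and flipping its pairs in this way. Let $\pi$ be the conditional law of $H$ given $(G,x)$, which is a product law. By the law of large numbers, in probability,
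\[
\frac{|G\triangle H|}M\to D(\theta),\qquad
\frac1M\log\frac{\pi(H)}{\Prob_V(H\mid x)}\to R(\theta)+\int h(U,V)-\Ent(U).
\]
Let $T$ be the set of graphs $H$ for which these quantities are at most $D(\theta)+\eps/2$ and $R(\theta)+\eps/2$, respectively. Then w.h.p.\ $\pi(T)\ge\frac12$, so that $\Prob_V(T\mid x)\ge\frac12\,2^{-(R(\theta)+\eps/2)M}$.

Join node $1$ to all other nodes in each graph of $T$. This map is at most $2^m$-to-one, and it changes $\Prob_V(H\mid x)$ by a factor $2^{O(m)}$. The resulting graphs have diameter at most $2$, and so does $G$ w.h.p., because $W\ge a$. By Lemma~\ref{lem:compare}, they lie within $(D(\theta)+\eps)M$ of $G$ for large $m$. Inequality \eqref{eq:types} completes the proof.
\end{proof}

\begin{Lem}\label{lem:local}
For each $D\in(0,D_*]$ there are $\delta>0$, $\alpha<\beta$, and $V\in\mathcal B$ with $\Ent(V)<\Ent(W)$, such that w.h.p.
\[
\mu_V(D-\delta)\ge2^{-\alpha M}\qquad\text{and}\qquad\mu_W(D+\delta)\le2^{-\beta M}.
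\]
\end{Lem}

\begin{proof}
Write $D=D(\theta)$ with $\theta\le\theta_*$. We claim that some $\theta'\in(0,\frac12)$ satisfies
\begin{equation}\label{eq:strict}
R(\theta)<F(\theta'*a)-h(D,\theta').
\end{equation}
If $\theta<\frac12$, take $\theta'=\theta$ and use \eqref{eq:dual} and \eqref{eq:gap}. If $\theta=\frac12$, then $D=D_*$ and $R(\theta)=0$. Take $\theta'=\frac12-u$, so that $\theta'*a=\frac12-(1-2a)u$. The expansion $h(s,\frac12-u)=1-\frac{2u}{\ln2}(1-2s)+O(u^2)$ shows that the right side of \eqref{eq:strict} is
\[
\frac{4au}{\ln2}(1-2D_*)+O(u^2),
\]
which is positive for small $u>0$.

Choose $\alpha<\beta$ strictly between the two sides of \eqref{eq:strict}. For small $\delta$, Lemma~\ref{lem:own} gives the bound on $\mu_W$. Choose $\theta^-<\theta$ with $R(\theta^-)<\alpha$. Since $D(\theta^-)<D$, Lemma~\ref{lem:other} applied to $\theta^-$ gives the bound on $\mu_V$ for small $\delta$.
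\end{proof}

\subsection{Proof of GW-$k$-NN Inconsistency}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(1)]
Let $\delta_*$ be given by Lemma~\ref{lem:local} at $D_*$. By approximating $\mathbf 1_{\{W>1/2\}}$ as in \eqref{eq:approx}, we find $V_*\in\mathcal B$ with $\Ent(V_*)<\Ent(W)$ and $\Delta(W,V_*)<D_*+\delta_*/2$.

Give $W$ label $0$ and probability $t$. Give every $V\in\mathcal B$ with $\Ent(V)<\Ent(W)$ label $1$ and positive probability, assigning more than $\frac12$ to $V_*$. The entropy of the graphon determines the label, so $L^*=0$.

Let $N_y(D)$ count the training graphs $H$ of label $y$ with $\rho(G,H)\le DM$. We consider three ranges of radii.

\emph{Small radii.} Choose $\theta_1<\theta_*$ with $R(\theta_1)>\Ent(W)-\gamma$, and put $D_1=D(\theta_1)$. By Lemma~\ref{lem:own}, \eqref{eq:dual} and \eqref{eq:gap}, we have $\mu_W(D_1)\le2^{-R(\theta_1)M}$ w.h.p. Markov's inequality gives, w.h.p.,
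\begin{equation}\label{eq:small}
N_0(D_1)<\tfrac12\,n\,2^{-(\Ent(W)-\gamma)M}.
\end{equation}

\emph{Intermediate radii.} Cover $[D_1,D_*]$ by finitely many intervals $(D-\delta,D+\delta)$ from Lemma~\ref{lem:local}, including $(D_*-\delta_*,D_*+\delta_*)$. For each of them, w.h.p.,
\begin{equation}\label{eq:middle}
N_0(D+\delta)=0\qquad\text{or}\qquad N_0(D+\delta)<N_1(D-\delta).
\end{equation}
Indeed, if $n\le2^{(\alpha+\beta)M/2}$, the first alternative follows from Markov's inequality. Otherwise $n2^{-\alpha M}$ is exponentially large. Then w.h.p.\ $N_1(D-\delta)$ is at least a fixed positive multiple of $n2^{-\alpha M}$, while $N_0(D+\delta)\le mn2^{-\beta M}$.

\emph{Large radii.} Graphs drawn from $W$ or $V_*$ have diameter at most $2$ w.h.p. Lemmas~\ref{lem:compare} and~\ref{lem:limit} give $\mu_{V_*}(D_*+\delta_*/2)\to1$ in probability. Hence, w.h.p.,
\begin{equation}\label{eq:large}
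N_1(D_*+\delta_*/2)>n/2.
\end{equation}

Suppose these finitely many events hold. Take any $k$ in the stated range, and let $sM$ be the value of $\rho$ at the $k$th neighbor. If $s\le D_1$, then \eqref{eq:small} shows that fewer than $k/2$ neighbors have label $0$. If $s$ lies in one of the covering intervals, the same follows from \eqref{eq:middle}. Otherwise $s\ge D_*+\delta_*$, and it follows from \eqref{eq:large}. In every case the prediction is $1$.
\end{proof}

\section{Universal Consistency of GW-$k_n$-NN Above the Threshold}\label{sec:upper}
We now fix an arbitrary graph model and admissible sequences. In this section $W$ denotes the random graphon of the test graph $G$, and $R_0=\liminf\log(n/k)/M$. When $\Ent(W)<R_0$, the training set contains copies of $G$. The graphon $1/2$ needs a separate argument, because for $R_0=1$ there may be no copies.

\subsection{Copies of the Test Graph}

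\begin{Lem}\label{lem:copies}
On the event $\{\Ent(W)<R_0\}$, w.h.p.\ all $k$ neighbors are isomorphic to $G$, and $\hat\eta-\eta\to0$ in probability.
\end{Lem}

\begin{proof}
Let $\nu_m$ be the marginal law of $G$, and let $\eps>0$. For each $V\in\mathcal B$, summing over graphs gives
\[
\Prob\big(\nu_m(G)<2^{-\eps M}\Prob_V(G)\big)\le2^{-\eps M}.
\]
By \eqref{eq:types} and the law of large numbers, $\Prob_V(G)\ge2^{-(\int h(W,V)+\eps)M}$ w.h.p. By \eqref{eq:approx}, outside an event of arbitrarily small probability, one of finitely many fixed $V\in\mathcal B$ satisfies $\int h(W,V)<\Ent(W)+\eps$. Hence $\nu_m(G)\ge2^{-(\Ent(W)+3\eps)M}$ w.h.p.

Since $\eps$ is arbitrary, $n\nu_m(G)/k\to\infty$ in probability on $\{\Ent(W)<R_0\}$. On this event there are w.h.p.\ at least $k$ copies of $G$ in the training set, and then all neighbors are isomorphic to $G$ by Lemma~\ref{lem:compare}. The function $\eta_m$ is invariant under isomorphism. Given all graphs and tie-breaking variables, the labels of these neighbors are thus independent with mean $\eta_m(G)$. The claim follows from $k\to\infty$ and $\eta_m\to\eta$.
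\end{proof}

\subsection{Balls Around a Uniform Random Graph}
We need the masses of small balls up to a constant factor, so the error in Lemma~\ref{lem:round} is too large here. Let $\Vol(r)=\sum_{0\le j\le r}\binom Mj$. Call a graph \emph{separated} if any two rows of its adjacency matrix differ in at least $m/3$ places. By Hoeffding's inequality, $\G(m,1/2)$ is separated w.h.p. The next lemma shows that, near a separated graph, fractional alignments very rarely help.

\begin{Lem}\label{lem:integral}
Let $r=o(M)$ be an integer. For large $m$ and every graph $H$, the number of separated graphs $G$ with $\rho_0(G,H)\le r$ and $\rho_0(G,H)<\ed(G,H)$ is at most $2^{-m}m!\Vol(r)$.
\end{Lem}

\begin{proof}
Take such a graph $G$. Let $A,A'$ be the adjacency matrices of $G,H$, let $Q$ have coefficients $|A_{ii'}-A'_{jj'}|$, and let $P$ minimize $Q$, so that $Q(P)\le2r$. Put
\[
C_{ij}=\sum_{i',j'}|A_{ii'}-A'_{jj'}|P_{i'j'}\in[0,m].
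\]
Separation gives $C_{i_1j}+C_{i_2j}\ge m/3$ whenever $i_1\ne i_2$. By first-order optimality, $P$ minimizes the linear function $\langle C,\cdot\rangle$ over doubly stochastic matrices. Therefore every permutation $\tau$ with positive weight in a Birkhoff--von Neumann decomposition of $P$ satisfies $\langle C,\tau\rangle=Q(P)$.

Fix one such permutation $\sigma$. Call a column \emph{heavy} if the entry of $C$ that $\sigma$ selects in it is at least $m/12$. The number $s$ of heavy columns is at most $24r/m=o(m)$. In a column that is not heavy, any other entry exceeds the selected one by at least $m/6$. In a heavy column, changing the entry saves at most $m$. Since $\langle C,\tau\rangle=\langle C,\sigma\rangle$, each $\tau$ differs from $\sigma$ in at most $7s$ columns. It follows that
\[
\|P-\sigma\|_1\le14s,\qquad Q(\sigma)=Q(P)+Q(\sigma-P)\le2r+196s^2.
\]
Also $s\ge1$, since otherwise $P=\sigma$ and $\rho_0=\ed$.

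Let $E$ be the set of pairs on which $H$ disagrees with $G$ after alignment by $\sigma$. Then $|E|\le r+98s^2$. Each heavy node has degree at least $m/12-14s\ge m/15$ in $E$. So at least $sm/30$ pairs of $E$ meet the heavy nodes, and at most $r-sm/40$ do not.

For integers $1\le j\le r$ we have $\Vol(j-1)\le(2r/M)\Vol(j)$. We count the sets $E$ by choosing the heavy nodes, the pairs that meet them, and the remaining pairs. The total is at most
\[
\sum_{s\ge1}m^s\,2^{sm}\,(2r/M)^{sm/40}\Vol(r)\le2^{-m}\Vol(r)
\]
for large $m$, because $r/M\to0$. The pair $(\sigma,E)$ determines $G$.
\end{proof}

To account for ties, take an integer $r\ge0$ and $z\in(0,1]$, and define
\[
B(G)=\{(H,\xi):\rho(G,H)<r,\ \text{or}\ \rho(G,H)=r\text{ and }\xi\le z\},\qquad
v=(1-z)\Vol(r-1)+z\Vol(r).
\]

\begin{Lem}\label{lem:volume}
Let $r=o(M)$. Let $G,G'\sim\G(m,1/2)$ and a uniform $\xi\in[0,1]$ be independent.
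\begin{enumerate}
\item For large $m$ and every $H$, we have $\Prob\big(G\text{ is separated and }(H,\xi)\in B(G)\big)\le2\,m!\,v\,2^{-M}$.
\item W.h.p., $\Prob\big((G',\xi)\in B(G)\mid G\big)\ge\frac12\,m!\,v\,2^{-M}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) At most $m!\Vol(j)$ graphs lie within edit distance $j$ of $H$. Since $\rho\ge\rho_0$, the graphs $G$ with $\rho_0(G,H)=\ed(G,H)$ contribute at most $m!\,v\,2^{-M}$. If $r=0$, no other graph contributes. If $r\ge1$, we apply Lemma~\ref{lem:integral} and the bound $\Vol(r)\le(M+1)\Vol(r-1)\le(M+1)v$.

(2) We first recall the asymmetry of random graphs \cite{ER}, in the following form: w.h.p., every permutation $\sigma$ that moves $s$ nodes satisfies $|\sigma G\triangle G|\ge sm/20$. Indeed, $\sigma$ moves at least $s(m-2)/2$ pairs. From its cycles on pairs we can select at least $sm/7$ disjoint couples $\{e,\sigma e\}$. The graph $G$ differs on each couple independently with probability $\frac12$. The bound thus fails with probability at most $2^{-csm}$ for an absolute $c>0$, and there are at most $m^s$ such permutations.

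Independently of $G$, draw a set $E$ of pairs, giving probability $1/v$ to each set of size less than $r$ and $z/v$ to each set of size $r$. Call $(G,E)$ \emph{clean} if $G$ and $G\triangle E$ have diameter at most $2$, and the identity is the unique minimizer of $\sigma\mapsto|\sigma G\triangle G\triangle E|$.

Both graphs are uniformly distributed, so the diameter condition holds w.h.p. The probability that $E$ has a node of degree above $m/100$ is at most $m2^m(r/M)^{m/100}\to0$. Every pair in $\sigma G\triangle G$ meets a moved node. Hence, w.h.p., every $\sigma$ moving $s>0$ nodes satisfies
\[
|\sigma G\triangle G\triangle E|\ge|E|+sm/20-2sm/100>|E|.
\]
So $(G,E)$ is clean w.h.p., and $\Prob(\text{clean}\mid G)\ge\frac12$ w.h.p.

Fix $G$. By uniqueness of the minimizer, the graphs $\sigma(G\triangle E)$ are distinct as $\sigma$ ranges over all permutations and $E$ over the sets with $(G,E)$ clean. Each satisfies $\rho(G,\sigma(G\triangle E))\le|E|$ by Lemma~\ref{lem:compare}. Summing their probabilities proves (2).
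\end{proof}

\subsection{Proof of the Threshold Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(2)]
Every graphon in the model of Section~\ref{sec:lower} has entropy at most that of class $0$, which is less than $R_0$. Lemma~\ref{lem:copies} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $R_0<1$. Choose $q\in(0,\frac12)$ with $h(q)>R_0$, and apply Theorem~\ref{thm:entropy}(1) to the constant graphon $q$. It gives a model with $L^*=0$ and $\limsup\Ex L_n\ge t>0$.

Suppose $R_0\ge1$. We show that $\hat\eta-\eta\to0$ in probability. By Lemma~\ref{lem:copies}, we may assume that $\lambda=\Prob(W\equiv\frac12)>0$ and condition on the test graphon being $\frac12$. Call a training graph \emph{native} if its graphon is also $\frac12$. Choose $r$ and $z$ so that
\[
m!\,v\,2^{-M}=\frac{4k}{\lambda n}.
\]
Since $R_0\ge1$, we have $v\le2^{o(M)}$ and hence $r=o(M)$. By Lemma~\ref{lem:volume}(2), the conditional mean of the number of native graphs in $B(G)$ is at least $2k$ w.h.p. Thus w.h.p.\ all $k$ neighbors lie in $B(G)$.

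Let $T(H)$ be the sum of the fourth powers of the eigenvalues of the matrix $\big((A_{ij}-\frac12)/m\big)_{ij}$, where $A$ is the adjacency matrix of $H$. This is a signed density of $4$-cycles, so $|T(G)-T(H)|=O(\ed(G,H)/m^2)$. For $H\sim\G(m,U)$, it converges in probability to the sum of the fourth powers of the eigenvalues of the kernel $U-\frac12$. This limit is zero exactly when $U\equiv\frac12$.

By Lemma~\ref{lem:compare}, there is therefore a deterministic sequence $b_n\to0$ such that w.h.p.\ all graphs in $B(G)$ have $T\le b_n$. The probability $\pi_n$ that a training graph is not native and has $T\le b_n$ tends to zero, by dominated convergence. By Lemma~\ref{lem:volume}(1), the expected number of such training graphs in $B(G)$, counted on the event that $G$ is separated, is at most
\[
n\,\pi_n\cdot\frac{8k}{\lambda n}=o(k).
\]
Hence all but $o_{\Prob}(k)$ neighbors are native. Given the graphs, the tie-breaking variables and the set of native indices, the native labels are independent with mean $\Prob(Y=1\mid W\equiv\frac12)=\eta$. So $\hat\eta\to\eta$ in probability.
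\end{proof}

\section{Inconsistency of GW-$k_n$-NN on Samples of Metric Measure Spaces}\label{sec:mm}
With real distances we can add random detail at a scale of our choice. We add just enough to use up the training set, and place the example from the introduction at a still smaller scale. In this section finite spaces carry the uniform measure. An \emph{$\eps$-refinement} of a finite metric space $(X,d)$ is a finite product $X\times S$ with a metric $d'$ such that $d\le d'\le d+\eps$, where $d$ acts on the first coordinate.

\begin{Lem}\label{lem:refine}
Fix admissible sequences, a finite metric space $X$ with $|X|\ge3$, and $\eps,\lambda>0$. For arbitrarily large $n$, there are an $\eps$-refinement $X'$ of $X$ with $|X'|\ge2|X|$, a finite metric space $Z$, and radii $r<r'$ with the following property. Let $K,K'$ be $m$-samples of $X'$ and $K''$ an $m$-sample of $Z$, all independent. With probability greater than $1-\eps$,
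\begin{equation}\label{eq:refine}
\lambda n\,\Prob(\GW_p(K,K'')\le r\mid K)>2k,\qquad
n\,\Prob(\GW_p(K,K')\le r'\mid K)<\eps k.
\end{equation}
\end{Lem}

\begin{proof}
Let $C$ be an $\eps/2$-refinement of $X$ in which distinct two-point subsets have distinct distances. Its size can be any multiple of $|X|$, since we may add to $d$ a generic metric with nonzero values in $[\eps/4,\eps/2]$. Let $0<\tau\le\eps/4$ be at most one third of the smallest gap between values of $d_C$, including $0$. For a graph $\Gamma$ with node set $S$ and adjacency matrix $A^\Gamma$, define two metrics on $C\times S$ by
\[
d_Z=d_C(x,x')+\tau\mathbf 1_{\{s\ne s'\}},\qquad d_{X'}=d_Z+\tau A^\Gamma_{ss'}.
\]
Set $r^p=0.3\,\tau^p$ and $(r')^p=\tau^p/3$.

We choose $\Gamma$ last, as a typical Erd\H{o}s--R\'enyi graph of density $1/4$. As $|S|\to\infty$ with $m$ fixed, $m$ random nodes are distinct with probability tending to one, and the law of the graph they induce tends to $\G(m,1/4)$. There are finitely many possible sample matrices, and the required inequalities are strict. It therefore suffices to prove them for these limiting laws.

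Let $G,G'\sim\G(m,1/4)$ be the graphs in $K,K'$. They are independent of the sampled points of $C$. By the choice of $\tau$, the inequality $\GW_p(K,K')\le r'$ implies $\rho_0(G,G')\le m^2/6$. Under a fixed permutation, each pair disagrees with probability $3/8$. Lemma~\ref{lem:compare}, Hoeffding's inequality and a union bound give, for an absolute $c>0$ and large $m$,
\begin{equation}\label{eq:far}
\Prob\big(\rho_0(G,G')\le m^2/6\big)\le2^{-cm^2}.
\end{equation}

\emph{Case 1: $\log(n/k)\le m^{3/2}$ for infinitely many $n$.} Fix $C$ and $\tau$, and let $n\to\infty$ through these values. W.h.p.\ a permutation matches all but $o(m)$ of the points of $C$ sampled in $K$ and $K''$. Then $\GW_p(K,K'')^p\le\tau^p/4+o(1)$, and the first inequality of \eqref{eq:refine} follows from $n/k\to\infty$. The second follows from \eqref{eq:far} and Markov's inequality.

\emph{Case 2: $\log(n/k)>m^{3/2}$ for all large $n$.} Since $(n/k)^{1/m}\to\infty$, for large $n$ we can choose $C$ with
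\[
2^m\,k/n\le|C|^{-m}\le4^m\,k/n.
\]
There are finitely many $m$-samples of $C$, and two of them have positive GW distance unless they agree after a permutation. Take $\tau$ so small that $\GW_p(K,K')\le r'$ forces such agreement. W.h.p.\ $K$ contains at least three distinct points of $C$. As the distances in $C$ are distinct, agreement then means that the same points were sampled, up to order. This has probability at most $m!\,|C|^{-m}\le m!\,4^mk/n$. Multiplying by \eqref{eq:far} and applying Markov's inequality gives the second inequality of \eqref{eq:refine}.

With probability $|C|^{-m}\ge2^mk/n$, the sample $K''$ uses the same sequence of points of $C$ as $K$. Then $\GW_p(K,K'')^p\le2\tau^p|G|/m^2$, which is at most $r^p$ w.h.p. This gives the first inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Start with a three-point space $X_0$. At stage $i$, apply Lemma~\ref{lem:refine} to $X_{i-1}$, with $\lambda_i=\eps2^{-i}$ and a tolerance $\eps_i\le2^{-i}$. This gives $n_i>n_{i-1}$, spaces $X_i,Z_i$, and radii $r_i<r_i'$. Choose the later tolerances so that $\sum_{j>i}\eps_j<g_i:=(r_i'-r_i)/10$.

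The metrics of the $X_i$ increase and converge uniformly on the infinite product of the finite factors. With the product measure, the limit is a compact, nonatomic, totally disconnected mm--space $\mathcal X$. Let $\mathcal Z_i$ be $Z_i\times[0,1]$, with the product measure and the metric $d_{Z_i}+g_i|s-s'|$. Give $\mathcal X$ label $0$ and probability $1-\eps$, and give $\mathcal Z_i$ label $1$ and probability $\lambda_i$.

No $\mathcal Z_i$ is isomorphic to $\mathcal X$, since its support contains a segment. The samples of a compact mm--space converge to it almost surely in $\GW_p$. Hence an infinite sample determines the label, and the Bayes risk tends to $0$.

Passing from $X_i,Z_i$ to $\mathcal X,\mathcal Z_i$ changes each GW distance between samples by at most $2g_i$. Take $n=n_i$, and consider the ball of radius $(r_i+r_i')/2$ around a test sample from $\mathcal X$. By \eqref{eq:refine}, with probability tending to one as $i\to\infty$, it contains at least $k$ training samples, and fewer than $k/2$ with label $0$. The prediction is then $1$, so $\liminf_i\Ex L_{n_i}\ge1-\eps$.
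\end{proof}

\section{Universal Consistency of Landmark $k_n$-NN on Graphs}\label{sec:landmark}
The limit $\Delta$ of Lemma~\ref{lem:limit} is not a metric, and $\Delta(W,\cdot)$ is usually not smallest at $W$. However, the bias cancels in the identity
\begin{equation}\label{eq:polar}
2\Delta(W,U)-\Delta(W,W)-\Delta(U,U)=2\,\delta_2(W,U)^2.
\end{equation}
This allows landmarks drawn from the model to identify its graphons. Let $W_1,W_2,\dots$ be the graphons of the landmarks, and put
\[
\bar c_\ell(W)=\big(\lfloor2^\ell(\Delta(W,W_j)+\zeta)\rfloor\big)_{j\le\ell},\qquad
\bar\eta_\ell=\Ex\big[\eta\mid\bar c_\ell(W),\zeta,W_1,W_2,\dots\big].
\]

\begin{Lem}\label{lem:identify}
As $\ell\to\infty$, $\Ex|\bar\eta_\ell-\eta|^2\to0$.
\end{Lem}

\begin{proof}
Let $\mathcal S$ be the support of the law of $[W]$ with respect to $\delta_2$. Almost surely, the $[W_j]$ are dense in $\mathcal S$. Fix such a sequence and a value of $\zeta$. If $[W],[U]\in\mathcal S$ have the same codes for all $\ell$, then $\Delta(W,W_j)=\Delta(U,W_j)$ for all $j$. By continuity, $\Delta(W,\cdot)=\Delta(U,\cdot)$ on $\mathcal S$, and \eqref{eq:polar} gives $[W]=[U]$. The codes therefore define nested finite Borel partitions that separate the points of the Polish space $\mathcal S$. They generate its Borel $\sigma$-algebra, and the claim follows by martingale convergence.
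\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landmark}]
Let $\mathcal F_\ell$ be generated by $\zeta$, the sequence $(W_j)$, the landmark graphs, and $c_\ell(G)$. These $\sigma$-algebras increase with $\ell$. Put
\[
u_\ell=\Ex[Y\mid\mathcal F_\ell]=\Ex[\eta\mid\mathcal F_\ell],
\]
which is the mean label in the level-$\ell$ cell of $G$.

Fix $\ell_0$. By Lemma~\ref{lem:limit} and the random shift, $c_{\ell_0}(G)=\bar c_{\ell_0}(W)$ w.h.p. Since conditional expectation minimizes mean squared error,
\begin{equation}\label{eq:cell}
\limsup_{n\to\infty}\Ex|u_{\ell_0}-\eta|^2\le\Ex|\bar\eta_{\ell_0}-\eta|^2.
\end{equation}
The number of level-$\ell_0$ cells is bounded independently of $n$, and $k/n\to0$. Thus w.h.p.\ the $(k+1)$st neighbor lies in the level-$\ell_0$ cell of $G$.

We treat ties as in \cite{CD}. Condition on $\mathcal F_0$, on $G$, and on the dissimilarity $2^{-\ell}$ and tie-breaking variable $z$ of the $(k+1)$st neighbor. The first $k$ neighbors, taken in random order, are then independent. Their common law is proportional to $z$ times the data law on the level-$\ell$ cell of $G$, plus $1-z$ times the data law on its level-$(\ell+1)$ cell. The second term is absent if $\ell=J$. Their mean label is therefore a convex combination of $u_\ell$ and $u_{\min(\ell+1,J)}$. Consequently,
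\[
\Ex|\hat\eta-u_{\ell_0}|\le\Ex\max_{\ell_0\le\ell\le J}|u_\ell-u_{\ell_0}|+k^{-1/2}+o(1).
\]
By Doob's inequality, the first term is at most $2\|\eta-u_{\ell_0}\|_{L^2}$. Together with \eqref{eq:cell}, this yields
\[
\limsup_{n\to\infty}\Ex|\hat\eta-\eta|\le3\,\|\bar\eta_{\ell_0}-\eta\|_{L^2}.
\]
We let $\ell_0\to\infty$ and apply Lemma~\ref{lem:identify}.
\end{proof}

\section{Conclusions}
For growing exchangeable graphs, GW-$k_n$-NN is universally consistent exactly when $n/k_n$ reaches the number of all graphs on the exponential scale. For growing samples of mm--spaces, it is never universally consistent. In the graph case, comparing distances to landmarks restores consistency with no condition linking the two sizes. Our results are asymptotic and concern the exact GW distance, so they do not rule out good performance on a particular dataset. The following questions remain open.

\begin{itemize}
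\item Exchangeable models describe dense graphs. Is memorization also necessary for sparse random graphs of bounded average degree with the shortest-path metric?
\item Theorem~\ref{thm:entropy} assumes that $W$ is bounded away from $0$ and $1$. Which other graphons have their threshold at their entropy?
\item What rates of convergence can landmark classifiers attain, and do they remain consistent when GW distances are computed by a local solver?
\end{itemize}

\end{document}
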